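# The Cost of Cooperation by Learnable Aggregation in Federated MARL

Claude

*Autonomous unpublished manuscript*

## 1 FEDERATED MARL WITH PRIVATE REWARDS

Federated multi-agent reinforcement learning (MARL) is meant for agents that share an environment. However, the analysis of FMRL-LA, the source paper, lets each agent's objective depend only on that agent's parameters. This omits externalities: one vehicle's policy changes the returns of the others, and no local policy gradient measures that effect. FMRL-LA also gives the server learnable weights $w_i\in[0,1]$ as a means of coordination, but its proof treats them as constants. These two observations suggest a question.

*Can aggregation weights alone make self-interested agents optimize the team objective, and how many rounds does this take?*

We show that they can, with no payments and no change to the local update rule. The cost is exponential in the number $\tau$ of local updates. The optimal base is **Specht's ratio**, the sharp constant in the reverse inequality between arithmetic and geometric means. It is attained when each agent reports both means of its returns. If agents report only the arithmetic mean, the cost of high accuracy $\epsilon$ rises to $(1/\epsilon)^{\Theta(\tau)}$.

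**The game.** There are $n\ge2$ agents in a finite, episodic, partially observed Markov game. If agent $i$ uses parameter $\theta_i\in\mathbb R^d$, an episode $\xi$ has probability $p^{\rm env}(\xi)\prod_i\pi_{\theta_i}(\xi_i)$. Here $\pi_\theta(\xi_i)>0$ is the product of agent $i$'s action probabilities. Its score is $\zeta_i(\theta;\xi)=\nabla_\theta\log\pi_\theta(\xi_i)$ and its private return is $R_i(\xi)$.

**Assumption 1.** Every score has norm at most 1 and is 1-Lipschitz in $\theta$.

**Assumption 2.** Every return lies in $[1,B]$, where $B>1$.

Other bounded Lipschitz scores and positive return ranges reduce to these by rescaling. Section 5 explains why positivity matters. Write $\bar R=\frac1n\sum_iR_i$, and let $\mathbb E_\theta$ denote expectation when all agents use $\theta$. The team objective is $J(\theta)=\mathbb E_\theta\bar R$. Differentiation gives

$$\mathbb E_\theta\zeta_i=0,\qquad \nabla J(\theta)=\sum_{i=1}^n\mathbb E_\theta[\bar R\,\zeta_i].\tag{1}$$

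**The protocol.** Round $k$ starts with $\theta_i^{k,1}=\bar\theta^k$ for every agent. The agents play $\tau$ joint episodes. After each one, they take a REINFORCE step (Williams, 1992) on their own returns:

$$\theta_i^{k,t+1}=\theta_i^{k,t}+\eta R_i(\xi_t)\zeta_i(\theta_i^{k,t};\xi_t),\qquad X_i^k=\sum_{t=1}^\tau R_i(\xi_t)\zeta_i(\theta_i^{k,t};\xi_t).$$

The server then sets

$$\bar\theta^{k+1}=\bar\theta^k+\eta\sum_{i=1}^nw_i^kX_i^k,\qquad w_i^k\in[0,1].$$

We require $\eta\le1/\tau$, the order of step size also required in the source analysis. Two scalar reports encode the arithmetic and geometric means of an agent's returns in a round:

$$U_i=\sum_tR_i(\xi_t),\qquad V_i=\sum_t\log R_i(\xi_t).$$

We put $\bar U=\frac1n\sum_iU_i$.

**Round complexity.** Weights may depend on earlier rounds and on private randomness. We classify rules by what they see of the *current* round. For each class, consider the least $K$ for which some step size and some rule ensure

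$$\Pr\Big[\min_{k\le K}\|\nabla J(\bar\theta^k)\|\le\epsilon\Big]\ge\tfrac23$$

for every admissible game, dimension and starting point. Throughout, $0<\epsilon\le1$. The positive constants $c,C$, and those in asymptotic notation, depend only on $B$. We write $\iota=C\log(n\tau/\epsilon)$ with $C$ sufficiently large. Specht's ratio is

$$\mathsf S=\max_{0\le x\le1}\frac{1+(B-1)x}{B^x}=\frac{(B-1)B^{1/(B-1)}}{e\log B}>1.\tag{2}$$

For example, $\mathsf S\approx1.06$ when $B=2$ and $\mathsf S\approx1.86$ when $B=10$.

Table 1: Round complexity. The last column takes fixed $n$, $\epsilon=\tau^{-5}$ and $\tau\to\infty$.

| Seen in the current round | Result | Growth |
|---|---|---|
| Everything | $K_{\rm all}\ge\frac12\mathsf S^\tau e^{-C\tau\epsilon^{1/3}}$ (Theorem 1) | $\mathsf S^{\tau+o(\tau)}$ |
| All $U_i$ and $V_i$ | $K_{\rm geo}\le\mathsf S^\tau e^{C\sqrt{\tau\iota}}(n\tau/\epsilon)^4$ (Theorem 2) | $\mathsf S^{\tau+o(\tau)}$ |
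| All $U_i$ | $\epsilon^{-c\tau}\le K_{\rm mean}\le(n/\epsilon)^{C\tau}$ (Theorem 3) | $\tau^{\Theta(\tau)}$ |
| Nothing | $K_{\rm blind}\ge\frac12e^{c\tau\epsilon^{-1/3}}$ (Proposition 1) | $e^{\Omega(\tau^{8/3})}$ |

Both upper bounds are independent of $d$ and use only client selection, meaning $w_i\in\{0,1\}$. Each lower bound uses a single game, so it also applies to a server that knows the game.

## 2 PROOF PRELIMINARIES

This section develops the selection method and the family of hard games. A *frozen round* at $\theta$ consists of $\tau$ independent episodes in which everyone uses $\theta$. We also write $\mathbb E_\theta$ for its expectation, and set $X_i^\theta=\sum_tR_i(\xi_t)\zeta_i(\theta;\xi_t)$.

**Lemma 1** (Specht, 1960). Every random variable $R\in[1,B]$ satisfies $\log\mathbb ER-\mathbb E\log R\le\log\mathsf S$.

*Proof.* Write $R=B^x$. Convexity gives $\mathbb ER\le1+(B-1)\mathbb Ex$. Apply (2) at $\mathbb Ex$. ∎

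The next identities show how weights can remove an agent's own return from its update.

**Lemma 2.** Let $\mu_i=\mathbb E_\theta[1/R_i]$ and $f=e^{\beta\bar U-\lambda U_i}$, for real $\beta,\lambda$. Then

$$\tfrac1\tau\mathbb E_\theta[\bar Ue^{-V_i}X_i^\theta]=\mu_i^{\tau-1}\,\mathbb E_\theta[\bar R\zeta_i],\tag{3}$$

$$\tfrac1\tau\mathbb E_\theta[fX_i^\theta]=(\mathbb E_\theta f)^{1-1/\tau}\,\mathbb E_\theta[e^{\beta\bar R-\lambda R_i}R_i\zeta_i].\tag{4}$$

*Proof.* We have

$$\bar Ue^{-V_i}X_i^\theta=\sum_{t,t'}\bar R(\xi_{t'})\zeta_i(\theta;\xi_t)\prod_{u\ne t}R_i(\xi_u)^{-1}.$$

Terms with $t'\ne t$ have mean zero by independence and (1). The other $\tau$ terms give (3). Since $f$ is a product over episodes, independence also gives (4). ∎

Lemma 3 transfers these calculations to actual rounds, in which the policies move.

**Lemma 3.** Suppose a round starts at $\theta'$ and $\|\theta'-\theta\|+\eta\tau B\le r$. Its episodes have joint density in $[e^{-n\tau r},e^{n\tau r}]$ relative to a frozen round at $\theta$. On every episode sequence, $\|X_i-X_i^\theta\|\le\tau Br$. Moreover, $\nabla J$ is $2Bn^2$-Lipschitz.

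*Proof.* Every local iterate is within $r$ of $\theta$. By Assumption 1, each of the $n\tau$ log-probabilities, and each score, changes by at most $r$. For the last claim, the episode law under a common parameter is $n$-Lipschitz in $\ell_1$. The vector $\bar R\sum_i\zeta_i$ is bounded by $nB$ and is $nB$-Lipschitz. Now use (1). ∎

For an integer $W\ge1$ and a real $D\ge1$, a **$(W,D)$-selector at $\theta$** is a family of functions $\phi_i$ of the reports such that

$$0\le\phi_i\le WD,\qquad\mathbb E_\theta\phi_i\le D,\qquad\Big\|\tfrac1\tau\sum_i\mathbb E_\theta[\phi_iX_i^\theta]-\nabla J(\theta)\Big\|\le\frac\epsilon{16}.$$

**Lemma 4.** Take an integer $m\ge C\iota(nD/\epsilon)^2$ and set

$$\alpha=\frac1{160Bn^2\tau D},\qquad\eta=\frac{\alpha D}{m\tau}.\tag{5}$$

Given a $(W,D)$-selector at $\theta$, run $Wm$ rounds from $\theta$ with $w_i\sim\mathrm{Bernoulli}(\phi_i/(WD))$. With probability at least $1-3e^{-\iota}$, both of the following hold:

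1. At most $6nm$ rounds have a nonzero weight.
2. If $\|\nabla J(\theta)\|>\epsilon$, then $J$ increases by at least $\alpha\epsilon^2/2$.

*Proof.* Put $v=\frac1\tau\sum_i\mathbb E_\theta[\phi_iX_i^\theta]$, $\nu=\|v\|+\epsilon$ and $r=2\alpha\nu$. Since $\nu\le2nDB$, we have $n\tau r\le1$. Also $\eta\tau B\le\alpha\epsilon/2$.

Stop the process when its distance from $\theta$ first exceeds $\frac32\alpha\nu$. Before then, Lemma 3 applies with this $r$. Conditionally on earlier rounds, it gives $\mathbb Ew_i\le e/W$ and

$$\Big\|\tfrac1\tau\sum_i\mathbb E[\phi_iX_i]-v\Big\|\le nDB(e+2n\tau)r\le\frac\nu{16}.$$

Thus the conditional mean of a server step is $\frac\alpha{Wm}$ times a vector within $\nu/16$ of $v$.

The centered steps have norm at most $a=2\alpha nDB/m$. Their conditional second moments sum to at most

$$b^2=Wm\,(\eta\tau B)^2\,\frac{en^2}W=\frac{e(\alpha nDB)^2}m.$$

A Hilbert-space martingale starting at zero with these two bounds has maximal norm at least $x$ with probability at most $2\exp(-x^2/(2b^2+2ax/3))$ (Pinelis, 1994, Theorem 3.4). For $x=\alpha\epsilon/16$, this is at most $2e^{-\iota}$.

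Outside that event, the stopped process stays within $\frac98\alpha\nu$ of $\theta$, so it never stops. It ends at $\theta+\alpha g$, where $\|g-v\|\le(\nu+\epsilon)/16$. Hence

$$\|g-\nabla J(\theta)\|\le\|\nabla J(\theta)\|/16+\epsilon/5.$$

If $\|\nabla J(\theta)\|>\epsilon$, the right side is at most $\|\nabla J(\theta)\|/3$. Smoothness then gives

$$J(\theta+\alpha g)-J(\theta)\ge\alpha\big(\tfrac23-\tfrac{16}9Bn^2\alpha\big)\|\nabla J(\theta)\|^2\ge\alpha\epsilon^2/2.$$

Finally, the conditional probabilities of a round having a nonzero weight sum to at most $enm$ before stopping. By the exponential Markov inequality, the number of such rounds exceeds $(e-1)enm+\iota\le6nm$ with probability at most $e^{-\iota}$. ∎

**The algorithm.** The server repeats the following *epoch*. It first runs calibration rounds with all weights zero and uses the reports to learn a selector. It then runs the selection rounds of Lemma 4.

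Calibration rounds within an epoch are i.i.d. By Lemma 3 and (5), their density relative to a frozen round lies in $[1-1/m,1+1/m]$. Since $1\le J\le B$, one of the first

$$N=\lceil2B/(\alpha\epsilon^2)\rceil=O(n^2\tau D/\epsilon^2)\tag{6}$$

epochs starts at a point with $\|\nabla J\|\le\epsilon$, provided calibration and selection succeed in all of them.

**The hard games.** Let $\kappa=3\epsilon^{1/3}$ be sufficiently small in terms of $B$. Choose a fully supported law $p$ on a finite set, a function $r$ with values in $[1,B-\kappa]$, and a function $s$ with $|s|\le2$ and $\mathbb E_ps=0$. Let $h$ be even, with $h(0)=0$ and $h'(\theta)=\min\{\theta,1,(7-\theta)_+\}$ for $\theta\ge0$. Thus $0\le h\le6$.

The game has one step, $d=1$ and $\bar\theta^0=0$. Agent 1 independently chooses $z$ and $b\in\{0,1\}$ with

$$\pi_\theta(z)=p(z)\big(1-\kappa h(\theta)s(z)\big),\qquad\pi_\theta(b=1)=\tfrac12+\tfrac14\sin(\kappa^2\theta).$$

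Every other agent has one available action, so its update is zero. The returns are

$$R_1=r(z),\qquad R_2=1+B-\kappa-r(z)+\kappa b,\qquad R_j=1+\kappa b\quad(j\ge3).$$

Thus $z$ moves reward between agents 1 and 2, while $b$ benefits everyone except agent 1. The score is

$$\zeta_1=-\frac{\kappa h'(\theta)s(z)}{1-\kappa h(\theta)s(z)}+O(\kappa^2).\tag{7}$$

Its size and Lipschitz constant are $O(\kappa)$, so both assumptions hold. For $|\theta|\le5$,

$$J'(\theta)=\frac{n-1}{4n}\kappa^3\cos(\kappa^2\theta)\ge\frac{\kappa^3}{16}>\epsilon.$$

Success therefore requires *escape* from $[-5,5]$.

Call round $k$ a *barrier round* if $2\le|\bar\theta^k|\le5$. Since $\eta\tau\le1$, no parameter moves by more than $C\kappa\le\frac12$ in a round. In a barrier round, $h'=\operatorname{sign}\bar\theta^k$ at all local iterates. Put $y_t=\operatorname{sign}(\bar\theta^k)R_1\zeta_1/\kappa$ for episode $t$, and $Y^k=\sum_ty_t$. Then

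$$|\bar\theta^{k+1}|=|\bar\theta^k|+\eta\kappa w_1^kY^k,\qquad y_t=-r(z_t)s(z_t)+O(\kappa).\tag{8}$$

Given all earlier episodes, $(z_t,b_t)$ has density $1+O(\kappa)$ relative to $p\otimes\mathrm{Uniform}\{0,1\}$. These estimates are uniform in $p,r,s$. We condition on the server's private randomness throughout the lower bounds.

**Lemma 5.** Let $\lambda>0$. Suppose each barrier round has an event $G_k$, determined by the end of that round, such that conditionally on earlier rounds

$$\Pr(G_k^c)\le\delta,\qquad\mathbb E\exp(\lambda w_1^kY^k\mathbf 1_{G_k})\le1.$$

Then escape within $K$ rounds has probability at most $K(\delta+e^{-2\lambda\tau/\kappa})$.

*Proof.* Some $G_k$ fails with probability at most $K\delta$. Otherwise, consider the last entry into the barrier before the first escape. From that entry to the escape, all rounds are barrier rounds and $\sum w_1^kY^k>2/(\eta\kappa)\ge2\tau/\kappa$.

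For each fixed entry time, the running product of $\exp(\lambda w_1^kY^k\mathbf 1_{G_k})$ over subsequent barrier rounds is a nonnegative supermartingale. By Ville's inequality, it reaches $e^{2\lambda\tau/\kappa}$ with probability at most $e^{-2\lambda\tau/\kappa}$. Sum over entry times. ∎

The last lemma says that a nearly balanced sum reveals little about a parity.

**Lemma 6.** Let $\bar z$ be the mean of $\ell\tau$ independent uniform signs, and let $\chi$ be the product of a fixed $\ell$ of them. If $a>0$ and $\tau\ge1/(2a^2)$, then $|\mathbb E[\chi\mid\bar z]|\le(e^2a)^\ell$ whenever $|\bar z|\le a$.

*Proof.* By exchangeability, $\binom{\ell\tau}\ell\mathbb E[\chi\mid\bar z]$ is the coefficient of $u^\ell$ in $\prod_j(1+uz_j)$. On the complex circle $|u|=1/(a\tau)$,

$$\prod_j|1+uz_j|=\prod_j(1+2z_j\operatorname{Re}u+|u|^2)^{1/2}\le e^{\ell\tau(a|u|+|u|^2/2)}\le e^{2\ell}.$$

Cauchy's estimate bounds the coefficient by $(e^2a\tau)^\ell$. Divide by $\binom{\ell\tau}\ell\ge\tau^\ell$. ∎

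## 3 PROOF OF THEOREMS

**Theorem 1.** For all $n\ge2$, $\tau\ge1$ and $\epsilon\le c$,

$$K_{\rm all}\ge\tfrac12\,\mathsf S^\tau e^{-C\tau\epsilon^{1/3}}.$$

*Proof.* Let $x\in(0,1)$ attain the maximum in (2), and put $A=1+(B-1)x$. Use the hard game with $z\in\{0,1\}$ and

$$p(1)=xB/A,\qquad r(0)=1,\qquad r(1)=B-\kappa,\qquad s(z)=z-p(1).$$

Take $\lambda=A\log(B)/B$. Up to $O(\kappa)$, the quantity $\lambda y_t$ equals $x\log B$ when $z_t=0$ and $(x-1)\log B$ when $z_t=1$. In a barrier round, conditionally on earlier episodes,

$$\mathbb Ee^{\lambda y_t}=\frac{1-x}AB^x+\frac{xB}AB^{x-1}+O(\kappa)=\mathsf S^{-1}+O(\kappa).$$

Iterating over the round gives, conditionally on earlier rounds,

$$\Pr(Y^k>0)\le\mathbb Ee^{\lambda Y^k}\le\mathsf S^{-\tau}e^{C\kappa\tau}.\tag{9}$$

By (8), escape requires a barrier round with $Y^k>0$, however the nonnegative weights are chosen. A union bound finishes the proof. ∎

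**Theorem 2.** For all $n\ge2$, $\tau\ge1$ and $\epsilon\le1$,

$$K_{\rm geo}\le C\,\mathsf S^\tau e^{C\min\{\tau,\sqrt{\tau\iota}\}}\,\frac{n^4\tau^4\iota}{\epsilon^4}.$$

On the success event, only $O(n^5\tau^4\iota/\epsilon^4)$ rounds require a vector upload.

*Proof.* We construct a selector at an arbitrary $\theta$. Define

$$Z_i=\mu_i^\tau,\qquad\rho_i=e^{-V_i}/Z_i,\qquad\phi_i^*=\mu_i\rho_i\bar U\le\tau B\rho_i.$$

By (1) and (3), $\frac1\tau\sum_i\mathbb E_\theta[\phi_i^*X_i^\theta]=\nabla J(\theta)$. It remains to truncate $\rho_i$ and estimate $Z_i$.

*Truncation.* Let $q_i$ be the episode law with density $1/(\mu_iR_i)$ relative to the law at $\theta$. Then $\rho_i$ is the density of $q_i^{\otimes\tau}$ relative to a frozen round. Under $q_i^{\otimes\tau}$, the variable $\log\rho_i$ is a sum of $\tau$ i.i.d. terms, each with range of length at most $\log B$. Since $\mathbb E_{q_i}R_i=1/\mu_i$, their common mean is

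$$\log\mathbb E_{q_i}R_i-\mathbb E_{q_i}\log R_i\le\log\mathsf S$$

by Lemma 1. Set

$$\beta=\frac\epsilon{304B^2n\tau},\qquad W_0=\min\Big\{B^\tau,\ \mathsf S^\tau B^{\sqrt{(\tau/2)\log(1/\beta)}}\Big\}.\tag{10}$$

Hoeffding's inequality and $\rho_i\le B^\tau$ give $\mathbb E_\theta[\rho_i\mathbf 1\{\rho_i>W_0\}]\le\beta$.

*Calibration.* Take $m=\lceil C\iota/\beta^2\rceil$. In a calibration round, $\rho_i\mathbf 1\{\rho_i\le W_0\}$ has mean in $[1-2\beta,1+\beta]$ and second moment at most $2W_0$. The remaining part of $\rho_i$ has mean at most $2\beta$.

Average $e^{-V_i}$ over $\lceil16W_0/\beta^2\rceil$ rounds. Apply Chebyshev's inequality to the first part and Markov's inequality to the second. With probability at least $3/4$, the average divided by $Z_i$ lies in $[1-3\beta,1+18\beta]$. The median $\hat Z_i$ of $\lceil8\iota\rceil$ such averages has the same accuracy with probability at least $1-e^{-\iota}$.

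*Selection.* The server uses

$$\phi_i=\hat Z_i^{1/\tau}\,\bar U\,\min\{e^{-V_i}/\hat Z_i,\ 2W_0\}.$$

Suppose calibration succeeds, and let $\omega_i=(Z_i/\hat Z_i)^{1-1/\tau}$. Then $|\omega_i-1|\le18\beta$. We have $0\le\phi_i\le\omega_i\phi_i^*$, with equality on the right when $\rho_i\le W_0$. It follows that

$$\mathbb E_\theta|\phi_i-\phi_i^*|\le19\beta\tau B.$$

Since $\|X_i^\theta\|\le\tau B$, the total bias is at most $19\beta n\tau B^2=\epsilon/16$. Also $\mathbb E_\theta\phi_i\le2\tau B$ and $\phi_i\le4\tau BW_0$. Thus $\phi$ is a selector with $D=2\tau B$ and $W=\lceil2W_0\rceil$.

An epoch takes $O(W_0n^2\tau^2\iota/\epsilon^2)$ rounds, and (6) gives $N=O(n^2\tau^2/\epsilon^2)$. The total failure probability is at most $N(n+3)e^{-\iota}\le1/3$. At most $6nmN$ rounds have an upload. ∎

Before normalization and truncation, this rule weights an agent by the team's total return divided by the product of the agent's own returns. The denominator cancels the selfish drift, and the numerator supplies the team gradient. By Theorems 1 and 2, for fixed $n$, both $K_{\rm all}^{1/\tau}$ and $K_{\rm geo}^{1/\tau}$ tend to $\mathsf S$ whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(\tau)$.

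**Theorem 3.** For all $n\ge2$, $\tau\ge1$ and $\epsilon\le1$, we have $K_{\rm mean}\le(n/\epsilon)^{C\tau}$. If $\epsilon\le c\tau^{-4}$, then also $K_{\rm mean}\ge\epsilon^{-c\tau}$.

*Proof of the upper bound.* The product of the returns is no longer available. We replace it using $1/R=\int_0^\infty e^{-\lambda R}d\lambda$. Set $\beta=\epsilon/(160B^2n)$ and $\Lambda=2\log(1/\beta)$, and define

$$f_{i,\lambda}=e^{\beta\bar U-\lambda U_i},\qquad Z_{i,\lambda}=\mathbb E_\theta f_{i,\lambda},\qquad\phi_i^*=\frac1\beta\int_0^\Lambda f_{i,\lambda}Z_{i,\lambda}^{1/\tau-1}\,d\lambda.$$

Integrating (4) gives

$$\tfrac1\tau\mathbb E_\theta[\phi_i^*X_i^\theta]=\tfrac1\beta\mathbb E_\theta\big[e^{\beta\bar R}(1-e^{-\Lambda R_i})\zeta_i\big].$$

Since $\mathbb E_\theta\zeta_i=0$ and $e^{-\Lambda R_i}\le\beta^2$, this is within $(B^2+e)\beta$ of $\mathbb E_\theta[\bar R\zeta_i]$. Furthermore,

$$Z_{i,\lambda}^{1/\tau}\le e^{1-\lambda},\qquad f_{i,\lambda}/Z_{i,\lambda}\le W:=\big\lceil e^{\tau(B-1)(\Lambda+\beta)}\big\rceil.$$

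Hence $\mathbb E_\theta\phi_i^*\le e/\beta$ and $\phi_i^*\le We/\beta$. Take $D=2e/\beta$ and $m=\lceil C\iota(nD/\epsilon)^2\rceil$, so that $1/m\le\beta^2/8$.

Estimate $Z_{i,\lambda}$ by its empirical mean $\hat Z_{i,\lambda}$ over $\lceil CW^2\beta^{-4}\iota\rceil$ calibration rounds. Consider a grid in $[0,\Lambda]$ of mesh $\beta^2/(16\tau B)$. By Hoeffding's inequality, with probability at least $1-e^{-\iota}$, the relative error is at most $\beta^2/4$ for all agents and grid points. The function $\lambda\mapsto\log(\hat Z_{i,\lambda}/Z_{i,\lambda})$ is $2\tau B$-Lipschitz, so the relative error is at most $\beta^2$ on the whole interval.

Substituting these estimates into $\phi_i^*$ gives $\phi_i$ with $|\phi_i-\phi_i^*|\le2\beta^2\phi_i^*$. The total bias is at most $n\beta(B^2+e+2eB)\le\epsilon/16$, so $\phi$ is a $(W,D)$-selector. Here $W\le(n/\epsilon)^{C\tau}$, and all other factors are polynomial in $n\tau/\epsilon$. Lemma 4, (6) and a union bound give the claim.

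*Proof of the lower bound.* We hide the useful fluctuation of the update in a parity. Set

$$A=\Big\lceil\frac2{B-1}\Big\rceil,\qquad\Gamma=2e(A+1),\qquad a=\frac1{8e^2\Gamma},\qquad\ell=\Big\lfloor\frac{\log(1/\kappa)}{8\log\Gamma}\Big\rfloor.$$

For sufficiently small $c$, the hypothesis gives $\ell\ge1$ and $\tau\le\kappa^{-3/4}$. Let $p$ be uniform on $\{-1,1\}^\ell$, and define

$$r(z)=1+\frac{\#\{j:z_j=-1\}}{A\ell},\qquad\chi(z)=\prod_jz_j,\qquad\gamma=\frac{\mathbb E_p[\chi/r]}{\mathbb E_p[1/r]},\qquad s=\frac{\gamma-\chi}r.$$

Then $\mathbb E_ps=0$ and $|s|\le2$, so these data define a hard game. Expanding $(1-u)^\ell$ shows that

$$\mathbb E_p[\chi/r]=2^{-\ell}A\ell\int_0^1u^{A\ell-1}(1-u)^\ell\,du=2^{-\ell}\binom{(A+1)\ell}\ell^{-1}\ge\Gamma^{-\ell}.$$

Therefore $1\ge\gamma\ge\Gamma^{-\ell}\ge\kappa^{1/8}$. In a barrier round, (8) becomes

$$y_t=\chi(z_t)-\gamma+O(\kappa).$$

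If $\tau<1/(2a^2)$, then $\tau$ is bounded by a constant. Each round moves the parameter by $O(\kappa)$, so escape takes $\Omega(\epsilon^{-1/3})$ rounds, which suffices. Assume from now on that $\tau\ge1/(2a^2)$.

Condition on all rounds before a barrier round $k$. Let $\bar z$ be the mean of that round's $\ell\tau$ signs. All reports $U_i$, and hence $w_1^k$, are functions of $T=(\bar z,b_1,\dots,b_\tau)$. The round has density $1+O(\tau\kappa)=1+O(\kappa^{1/4})$ relative to the uniform law. The same estimate holds after conditioning both laws on $T$.

Let $G_k=\{|\bar z|\le a\}$. Hoeffding's inequality gives $\Pr(G_k^c)\le4e^{-a^2\ell\tau/2}$. Since $(e^2a)^\ell\le\gamma/8$, Lemma 6 shows that on $G_k$,

$$\mathbb E[Y^k\mid T]\le\tau\big(\gamma/8-\gamma+O(\kappa^{1/4})\big)\le-\tau\gamma/2.$$

Also $|Y^k|\le3\tau$. Take $\lambda=\gamma/(18\tau)$ and use $e^u\le1+u+u^2$ for $|u|\le1$. On $G_k$,

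$$\mathbb E[e^{\lambda w_1^kY^k}\mid T]\le1-\lambda w_1^k\tau\gamma/2+9\lambda^2(w_1^k)^2\tau^2\le1.$$

By Lemma 5, escape within $K$ rounds has probability at most

$$K\big(4e^{-a^2\ell\tau/2}+e^{-\gamma/(9\kappa)}\big).$$

Now $\ell=\Theta(\log(1/\epsilon))$ and $\gamma/\kappa\ge\tau\kappa^{-1/8}$. The probability is therefore at most $\frac12K\epsilon^{c\tau}$, which proves the claim. ∎

In this game, updates that point toward escape are common. The server cannot identify them from average returns, except in rounds of probability $\epsilon^{\Omega(\tau)}$.

## 4 EXTENDED RELATED WORK

**Weighted federated aggregation.** FedNova (Wang et al., 2020) corrects for unequal numbers of local updates, and FMRL-LA learns its weights. More recently, Pasechnyuk-Vilensky and Takáč (2026) optimize weights over realized local endpoints. Kuruzov et al. (2026) learn bias-cancelling weights from earlier rounds. The FedAvg lower bound of Karimireddy et al. (2020) assumes non-adaptive weights. Theorem 1 covers all adaptive weights in $[0,1]$. Theorem 2 recovers a gradient that need not lie in the span of the agents' mean updates.

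**Cooperation with private rewards.** Existing guarantees give the designer more control over the agents. Consensus actor-critic methods exchange critic parameters during learning (K. Zhang et al., 2018). Implementation and steering methods use payments or transfers (Monderer and Tennenholtz, 2003; B. Zhang et al., 2023; Liu et al., 2026). To our knowledge, Theorem 2 is the first team-stationarity guarantee for selfish policy-gradient agents that uses client selection alone. We also know of no earlier bounds on the cost of doing so.

**Selection and change of measure.** The principle that selection acts through a covariance is due to Price (1970). Shumailov et al. (2021) steer SGD by manipulating the order of its data. Our truncation step follows Chatterjee and Diaconis (2018), who relate the cost of importance sampling to the exponential of a KL divergence. Lemma 6 is a standard type of estimate for elementary symmetric polynomials (see Gopalan and Yehudayoff, 2020). Chung et al. (2021) show that reward baselines affect policy-gradient dynamics beyond their variance, a theme that recurs below.

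## 5 BASELINE METHODS

**Weights fixed before the round.** This class includes FedAvg, FedNova and every rule learned only from earlier rounds. It is also the natural setting for the step in the source analysis that takes weights outside expectations.

**Proposition 1.** If $\epsilon\le c$, then $K_{\rm blind}\ge\frac12\exp(c\tau\epsilon^{-1/3})$.

*Proof.* Use the game and $\lambda$ of Theorem 1. Given earlier rounds, Jensen's inequality and (9) yield $\mathbb Ee^{\lambda w_1^kY^k}\le(\mathbb Ee^{\lambda Y^k})^{w_1^k}\le1$. Apply Lemma 5 with $\delta=0$. ∎

A rate polynomial in $1/\epsilon$ therefore requires weights that depend on the current round's noise.

**Variance-reduced agents.** Subtracting a typical reward baseline can remove the server's control entirely.

**Proposition 2.** Suppose each agent subtracts from its return a baseline between its smallest and largest possible returns. For $\epsilon\le c$, there is a game in which every sequence of weights in $[0,1]$ has $\|\nabla J(\bar\theta^k)\|>\epsilon$ for all $k$.

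*Proof.* Use the game of Theorem 1. Agent 1's centered return is zero or has the sign of $s(z)$. In a barrier round, (7) shows that $\operatorname{sign}(\bar\theta^k)\zeta_1$ has the sign of $-s(z)$. No local step points outward, so escape is impossible. ∎

**Shifted returns.** Adding $\sqrt\tau$ to every return has the opposite effect. It changes neither $\nabla J$ nor any agent's expected gradient. After rescaling, the return ratio is $B'=1+(B-1)/(1+\sqrt\tau)$ and the target accuracy is $\epsilon/(1+\sqrt\tau)$. Hoeffding's lemma gives $\log\mathsf S(B')\le(\log B')^2/8$, so (10) gives $W_0\le e^{C\sqrt\iota}$. The other constants in Theorem 2 are uniform over $B'\le B$, and the round count becomes polynomial in $n\tau/\epsilon$.

**Scope.** The results concern REINFORCE agents with a common $\tau$ and weights in $[0,1]$. They do not cover PPO updates or negative weights. The upper bounds use a polynomially small step size. The base $\mathsf S$ is exact, but the lower-order factors in Theorem 2 and the constants in the exponents of Theorem 3 are not optimized.
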